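# Sorting Networks of Equally Spaced $n$-Sorters with Nearly Logarithmic Latency

Claude

*Autonomous unpublished manuscript*

**Abstract.** Call a network of $n$-sorters *spaced* if, in each stage, all sorters act on arithmetic progressions of wires with one common difference and sort in ascending order. No rewiring is allowed between stages. The odd-even merge sort, Pratt's Shellsort network and the multiway network of Shi, Yan and Wagh are spaced, and their latencies for $N=n^p$ inputs are quadratic in $p$. We prove that, for every $n\ge2$, a spaced network can sort all inputs in $p\,2^{O(\sqrt{\log p})}$ stages. We also prove that every spaced sorting network needs $\Omega(p\log p/(\log\log p)^2)$ stages. The constants are independent of $n$. Thus the optimal latency is $p^{1+o(1)}$, but the $O(p)$ latency of unrestricted networks cannot be reached. The construction lets nearly all of the unsorted data pass through regions of zeros or ones, where sorters act as fixed switches. It uses the AKS network, and its constants are too large for practical use.

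## 1 Introduction

A sorting network applies a fixed sequence of operations to every input. When its building block is an $n$-sorter, which orders up to $n$ values in one step, the basic questions are how many stages are needed and how regular the wiring can be.

Several well-known networks share a simple form of wiring. In a stage of Batcher's odd-even merge sort [1], all comparators have the same length and point in the same direction. The same holds for Pratt's network [2]. Shi, Yan and Wagh [3] build a multiway merge sort from what they call spaced sorters, again with one spacing in each stage. For prime $n$ and $N=n^p$, their network has
$$p+\lceil n/2\rceil\,p(p-1)/2$$
stages. Other simple constructions from $n$-sorters [4], [5], [6] also have latency quadratic in $p$.

With unrestricted wiring, $O(p)$ stages suffice, by the AKS network [7] and its version for large sorters [8], and $2p-O(1)$ stages are necessary [9]. For networks with one spacing per stage, the closest lower bounds suggest that the quadratic growth might be inherent. A Shellsort network uses a spacing $h$ until every residue class modulo $h$ is sorted, and then moves to the next spacing. For $n=2$, Cypher [10] showed that such a network needs $\Omega(N\log^2N/\log\log N)$ comparators if the spacings decrease. Poonen [11] and Plaxton and Suel [12] obtained $\Omega(N(\log N/\log\log N)^2)$ for spacings in any order. The recent $O(N\log N)$ bound for Shellsort [13] concerns the average cost of the adaptive algorithm and does not give a sorting network.

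The closest upper bound is Plaxton's hypercubic network [14], of depth $\log N\cdot2^{O(\sqrt{\log\log N})}$. Its model allows reversed comparators and unconditional exchanges, so data can be permuted freely. These elements can be removed by relabeling the wires [15, Sec. 5.3.4], but relabeling does not preserve equal spacing. In fact, a network of ascending sorters cannot implement any fixed permutation other than the identity, because it leaves a sorted input unchanged.

In this work we determine the latency of spaced networks up to a factor $p^{o(1)}$. Let $L_n(N)$ be the least number of stages in a spaced sorting network with $N$ wires and sorters of size at most $n$. We prove that, as $p\to\infty$ and uniformly in $n\ge2$,
$$\Omega\!\left(\frac{p\log p}{(\log\log p)^2}\right)\ \le\ L_n(n^p)\ \le\ p\,2^{O(\sqrt{\log p})}.$$

The results differ from earlier work in three ways.

- The latency is $p^{1+o(1)}$ in the architecture of [1], [2], [3]. Hence the Shellsort lower bounds do not extend to all networks with one spacing per stage.
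- Unlike [14], we use no exchanges and no reversed sorters. We also use no extra wires or constant inputs. The bound depends only on $p=\log_nN$, although an $n$-sorter may not permute its outputs.
- The lower bound allows arbitrary integer spacings in any order. It builds on the method of Plaxton and Suel [16], [17], whose superlogarithmic bound applies to shuffle-unshuffle networks.

Sec. 2 gives definitions and the known results we use. Sec. 3 obtains coarse sorting from multiway merging. Sec. 4 shows how sorters can route data. Sec. 5 presents the sorting algorithm and both latency bounds. Sec. 6 treats threshold logic, and Sec. 7 concludes. All proofs are in the appendix.

## 2 Background

Wires are numbered from $0$, and logarithms are to base 2 unless a base is shown. A **stage of spacing $h$** is a set of disjoint sorters, each acting on wires
$$x,\ x+h,\ \dots,\ x+(j-1)h$$
for some $x$ and some $j\le n$. Each sorter writes its values in nondecreasing order on these wires. Different sorters may have different sizes, and some wires may be idle. A **spaced network** is a sequence of such stages, and its **latency** is the number of stages. A $k$-spaced sorter in the terminology of [3] has spacing $k+1$.

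By the zero-one principle [15], it suffices to sort binary inputs. A binary list is **$w$-sorted** if there is a nonempty interval of at most $w$ wires, called a **window**, with only zeros before it and only ones after it. A 1-sorted list is sorted.

We use three elementary facts.

1. $L_n(N)$ is nondecreasing in $N$. Put $+\infty$ on the last wire and delete that wire.
2. Copies of a spaced network can run simultaneously on disjoint progressions with the same difference $v$. A spacing $h$ becomes $vh$.
3. A window remains a window after any spaced stage, since leading zeros and trailing ones do not move.

The construction relies on two known theorems. The first follows from [8] for large $M$ and from [7] for bounded $M$.

**Theorem 2.1 (Ajtai, Komlós and Szemerédi; Chvátal).** *There is an absolute constant $a$ such that, for all $N\ge M\ge2$, some network of sorters of size at most $M$, with unrestricted wiring, sorts $N$ values in at most $a\log_MN$ stages.*

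Write the indices of $q^d$ wires in base $q$, with digit $0$ least significant. A **line in direction $i$** is a set of $q$ wires that differ only in digit $i$.

**Theorem 2.2 (Slepian, Duguid; see Beneš [18]).** *Every permutation of $q^d$ wires is a product of $2d-1$ permutations, each of which changes only one digit position.*

For the upper bound, let $q$ be the largest power of 2 with $q^7\le n$, or $q=2$ if $n<128$. Then $q$ is even and $q\le n\le q^{14}$. Put
$$T(d)=L_n(q^d).$$
We have $T(7)\le128$: either one sorter suffices, or $q=2$ and odd-even transposition sort can be used. Implied constants are absolute unless $n$ is said to be fixed.

## 3 Multiway Merging

The tools in this section are adapted from Leighton's columnsort [19] and from the merging of $w$-sorted lists in [6, Lemma 18]. A row of an array is **mixed** if it contains both a zero and a one.

**Lemma 3.1.** *Write a binary list in consecutive rows of length $v$. If at most $b\ge1$ rows are mixed, then sorting every column makes the list $bv$-sorted.*

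A **$k$-presorter** on $q^j$ wires is a spaced network whose output is $\max(1,q^{j-k})$-sorted for every binary input. Let $R(d,k)$ be the least number of stages that suffices for a $k$-presorter on $q^j$ wires for each $j\le d$.

**Lemma 3.2.** *For $k\ge2$,*
$$T(d)\le 2\left\lceil \frac d{k-1}\right\rceil R(d,k).$$

The window is shortened repeatedly. Its location is unknown, so each reduction is applied to two overlapping families of blocks.

**Lemma 3.3.** *For $d,k\ge1$, we have $R(d,k)=O\big(d\,(k+\log 2d)^3\big)$.*

This follows by merging $q$ lists at a time to a limited precision. We will apply it only for $k=O(\log d)$. For larger $k$ we need to route data.

## 4 Routing with Sorters

### 4.1 Networks with flips

We first allow one additional kind of stage. A **flip** of digit $i$ exchanges the two halves of every line in direction $i$. That is, it adds $q/2$ modulo $q$ to that digit. A **network with flips** consists of spaced stages and flips.

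**Lemma 4.1.** *Fix a direction, and assign an integer $r$ to each line in that direction. A network with flips of 5 stages puts, on every line, the value of rank $a\in\{0,\dots,q-1\}$ in position $(a+r)\bmod q$.*

We call this operation *sorting and rotating by $r$*.

Two different digits divide the wires into $q\times q$ squares, with one digit indexing rows and the other columns. A binary square is **layered** if, for some row, all earlier rows are zero and all later rows are one.

**Lemma 4.2.** *Assign a permutation of the columns to each square. A network with flips of 11 stages applies these permutations to every binary input in which all squares are layered.*

Rotating the columns by different amounts gives each row one entry from every original row. The order of these entries is known, so sorting the row acts as a prescribed permutation.

A **digit network** on $q^d$ wires is a sequence of steps, each with one direction. In a step, every line in that direction is partitioned into groups, each group is sorted, and a fixed permutation is applied to the line. Partitions and permutations may differ between lines. Let $D(d)$ be the least number of steps needed to sort, with $D(0)=0$.

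**Lemma 4.3.** *$D(d)\le d\,2^{O(\sqrt{\log d})}$ for $d\ge1$.*

For $q=2$ this bound is due to Plaxton [14]. We derive it for all $q$ from Theorems 2.1 and 2.2. Together with Lemmas 3.3 and 4.2, it gives the following.

**Lemma 4.4.** *There is an absolute constant $c_1$ such that, for every $g\ge2$, a network with flips of at most $g\,2^{c_1\sqrt{\log g}}$ stages turns every binary list of length $q^g$ into $q^2$ consecutive sorted sublists of equal length.*

### 4.2 Removing the flips

Consider two blocks of equal length, joined by a perfect matching of 2-sorters. If the lower block is all ones, or the upper block is all zeros, the sorters exchange the contents along the matching. By choosing the matching, we can flip the contents as they are exchanged.

Take $m$ blocks of $G=q^g$ consecutive wires, where $m$ is even. Block $i$ starts at wire $x_0+iH$ for $0\le i<m$, with $H\ge G$. We call these blocks a **chain**. The chain is **reversed** if, for some $c\in\{0,\dots,m-2\}$, the blocks $i<c$ are all ones and the blocks $i>c+1$ are all zeros. Blocks $c$ and $c+1$ are arbitrary.

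An **A-round** pairs the blocks as $(0,1),(2,3),\dots,(m-2,m-1)$. A **B-round** pairs them as $(1,2),(3,4),\dots,(m-3,m-2)$. A round **with matching $\pi$** joins wire $x$ of each lower block to wire $\pi(x)$ of its partner by a 2-sorter.

---
**Algorithm 1.** Running a network with flips on a chain.

**Input:** a chain of $m$ blocks, and a network with flips $\mathcal X$ on $G$ wires.

1. Apply an A-round with the identity matching.
2. For each stage of $\mathcal X$, in order:
   - if it is a spaced stage, apply it inside every block;
   - if it is a flip $\pi$, apply a B-round with the identity matching and then an A-round with matching $\pi$.
---

**Theorem 4.1.** *Suppose $\mathcal X$ has at most $E$ stages and $m\ge2E+2$. Then Alg. 1 is a spaced network with at most $3E+1$ stages, whose spacings depend only on $\mathcal X$ and $H$. If the chain is initially reversed, every block finally holds an output of $\mathcal X$ on some binary input.*

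The blocks move as in odd-even transposition sort on a reversed list. After the first round, the two arbitrary blocks meet only constant blocks. The network does not depend on $c$.

## 5 Multiway Sorting

### 5.1 Multiway sorting algorithm

We now create reversed chains from an arbitrary input. Write the list as an array, presort its rows, and sort its columns. Most neighboring rows then change from zeros to ones at about the same place. A diagonal that moves one row forward and one block backward therefore meets ones first and zeros last.

Fix $d\ge2$ and $k\ge1$. Let $E=\lfloor d\,2^{c_1\sqrt{\log d}}\rfloor$, and let $\mu$ be the least integer with $q^\mu\ge2E+2$. Thus $\mu=O(\log d)$. Put
$$m=q^\mu,\qquad \kappa=k+2\mu+1,\qquad Q=q^\kappa.$$

---
**Algorithm 2.** A $k$-presorter on $q^j$ wires, for $2\kappa+\mu+2\le j\le d$.

**Input:** a list written as $Q$ rows, each with $m$ blocks of length $G=q^{j-\kappa-\mu}$.

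1. Apply a $\mu$-presorter to every row.
2. Sort each of the $mG$ columns, which have length $Q$.
3. For $0\le\ell\le Q-m$, form the chain whose $i$-th block is block $m-1-i$ of row $\ell+i$. Apply Alg. 1 to all these chains simultaneously, with $\mathcal X$ from Lemma 4.4.
4. Rewrite the list in rows of length $G/(q^2Q)$, and sort every column.
---

The rewriting in step 4 moves no data. The column sorts in steps 2 and 4 are recursive.

**Lemma 5.1.** *Alg. 2 is a $k$-presorter, and*
$$R(d,k)\le 2T(2k+5\mu+4)+R(d,\mu)+3E+1.\tag{1}$$

At most $m^3$ blocks lie outside the reversed chains, however large $Q$ is. Step 4 merges the sorted sublists in the other blocks to the required precision.

### 5.2 Latency analysis

We combine (1) with Lemma 3.2 and take $k=\lceil d\,2^{-\sqrt{\log d}}\rceil$. The recursion has $O(\sqrt{\log d})$ levels, and each loses a constant factor.

**Theorem 5.1.** *There is an absolute constant $c$ such that, for all integers $n\ge2$ and $p\ge1$,*
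$$L_n(n^p)\le p\,2^{c\sqrt{\log p}}.$$

### 5.3 Lower bound on the latency

Fix a spaced network with $L$ stages and spacings $h_1,\dots,h_L$. A set of wires is **free** at a given point of the network if the other wires can be given fixed bits so that every completion on the set occurs there for some input. All wires are free at the input. At the output of a sorting network, a free set has at most one wire.

For an interval $I$ of stages and an integer $z\ge0$, define
$$P_I(z)=\Big\{\sum_{t\in I}c_th_t:\ c_t\in\mathbb Z,\ |c_t|\le zn\Big\},\qquad P_\emptyset(z)=\{0\}.$$
During $I$, each value moves by an element of $P_I(1)$. Fix an integer $u\ge2$ and put
$$K=u(2u^2+8),\qquad \beta=\log(2Kn+1),\qquad s(I)=\log|P_I(K)|.$$
Then $0\le s(I)\le\beta|I|$. The **width** of $I$ is
$$w(I)=\max\big(s(I')+s(I'')-s(I)\big),$$
where the maximum is over all divisions of $I$ into an initial part $I'$ and a final part $I''$, either of which may be empty. The width measures how much the earlier and later displacements overlap.

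**Lemma 5.2.** *If $M\ge1$ wires are free before $I$, then some $M'$ wires are free after $I$, where*
$$\log M'\ge\log M-w(I)-O\big(\beta(|I|/u+1)\big).$$

Following [16], [17], we shift the values in groups that have not yet interacted, so that equal values seldom meet. For arbitrary spacings such groups are not given by the wiring. We create them by fixing some inputs according to a random partition of the kind introduced in [20].

**Lemma 5.3.** *If $2^{2u\lceil\log u\rceil}\le L/u$, the stages can be partitioned into at most $2L/u$ intervals $I$, each with $w(I)\le\beta|I|/u$.*

Applying Lemma 5.2 to these intervals in order gives the lower bound.

**Theorem 5.2.** *There are absolute constants $c'>0$ and $p_0$ such that, for all integers $n\ge2$ and $p\ge p_0$,*
$$L_n(n^p)\ge c'\,\frac{p\log p}{\log\log p}\,\min\Big\{1,\frac{\log n}{\log\log p}\Big\}.$$

### 5.4 Comparison of the latency and the number of sorters

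Table 1 lists the bounds for $N=n^p$.

**Table 1.** Latencies of sorting networks of $n$-sorters.

| Network | Wiring | Latency |
|---|---|---|
| Odd-even merge sort [1], $n=2$ | spaced | $p(p+1)/2$ |
| Shi, Yan and Wagh [3], $n$ prime | spaced | $p+\lceil n/2\rceil p(p-1)/2$ |
| Parker and Parberry [5] | unrestricted | at most $4p^2$ |
| AKS [7], [8] | unrestricted | $O(p)$ |
| Theorem 5.1 | spaced | at most $p\,2^{O(\sqrt{\log p})}$ |
| Every network (Theorem 5.2) | spaced | $\Omega(p\log p/(\log\log p)^2)$ |

A stage contains at most $N/2$ nontrivial sorters. For fixed $n$, our network therefore has at most $N\log N\cdot2^{O(\sqrt{\log\log N})}$ sorters, compared with $O(N\log^2N)$ in [3], [4]. For growing $n$ we make no claim that the sorter count is close to optimal, since Alg. 1 uses many 2-sorters.

## 6 Application in Threshold Logic

On binary inputs, a sorter of size $j$ consists of $j$ threshold gates with unit weights. As in [3], place a buffer gate on each idle wire. Every stage then has exactly $N$ gates, and Theorems 5.1 and 5.2 give the following.

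**Corollary 6.1.** *For $N=n^p$, the least number of gates, including buffers, in this implementation of a spaced sorting network is at most $Np\,2^{O(\sqrt{\log p})}$ and at least $\Omega(Np\log p/(\log\log p)^2)$. Both bounds hold as $p\to\infty$, uniformly in $n\ge2$.*

## 7 Conclusion

The optimal latency of sorting networks with one spacing per stage is $(\log_nN)^{1+o(1)}$, and it is not $O(\log_nN)$. The quadratic latency of the known spaced networks is therefore not forced by their form of wiring. The exact order remains open between the two bounds of Sec. 5. Our improvement is asymptotic, and we claim no gain for the input sizes considered in [3].

## Appendix A: Proofs

### A.1 Proof of Lemma 3.1

Suppose $z$ rows are all zeros and $o$ rows are all ones. Every column has at least $z$ zeros and $o$ ones. After sorting, the first $z$ rows are zero and the last $o$ rows are one. At most $b$ rows lie between them. ∎

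### A.2 Proof of Lemma 3.2

First apply a $k$-presorter to the whole list. Now suppose the list is $q^j$-sorted with $1\le j<d$, and let $B=q^{j+1}$. Apply a $k$-presorter to each block $[iB,(i+1)B)$. Then apply it to each block $[iB-B/2,iB+B/2)$ that lies within the list.

The window has length at most $B/2$, so it lies in a block of one of the two families, and it remains a window throughout. When that block is processed, everything before it is zero and everything after it is one. The list thus becomes $\max(1,q^{j+1-k})$-sorted.

Each reduction, including the first, costs at most $2R(d,k)$ stages. It either sorts the list or lowers the exponent by at least $k-1$. ∎

### A.3 Proof of Lemma 3.3

Let $\lambda=\lceil\log2d\rceil$ and $e=k+\lambda$. We first show that
$$R(d,k)\le d\,T(e+1).\tag{2}$$
Consider $q^j$ wires with $j\le d$. If $j\le e+1$, sort them. Otherwise sort the consecutive blocks of length $q^e$, and perform the following merge for $i=e,\dots,j-1$.

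Suppose every block of length $q^i$ is $\varepsilon q^i$-sorted. Write each block of length $q^{i+1}$ in $q^{e+1}$ rows of length $q^{i-e}$. A mixed row must meet the window of its subblock, so at most $q(\varepsilon q^e+2)$ rows are mixed. By Lemma 3.1, sorting the columns makes the block $(\varepsilon+2q^{-e})q^{i+1}$-sorted. This takes $T(e+1)$ stages.

Initially $\varepsilon=q^{-e}$. At the end, $\varepsilon\le2dq^{-e}\le q^{-k}$. This proves (2).

Lemma 3.2 with $k=2$ now gives
$$T(d)\le2d^2\,T(\lambda+3).$$
For $d\ge8$ we have $\lambda+3<d$. Since $T(7)\le128$, it follows that $T(d)$ is bounded by a function of $d$ alone. For large $d$ we also have $2(\lambda+3)^3\le d$, so induction gives $T(d)=O(d^3)$. Substituting in (2) proves the lemma. ∎

### A.4 Proof of Lemma 4.1

Assume $0\le r<q$ and put $\rho=\min(r,q-r)$. Break ties between values in any fixed way. On each line, do the following.

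1. Sort the line.
2. Flip.
3. Sort positions $[q/2-\rho,\,q/2+\rho)$.
4. Flip.
5. Sort positions $[0,r)$ and $[r,q)$ separately.

After stage 2, the middle segment holds the $\rho$ largest values followed by the $\rho$ smallest. Stage 3 exchanges these two groups. After stage 4, the $\rho$ largest values are in $[0,\rho)$ and the $\rho$ smallest are in $[q-\rho,q)$.

Whether $\rho=r$ or $\rho=q-r$, the first $r$ positions now hold the $r$ largest values. Stage 5 gives the required order. All sorters act on consecutive positions of a line, so they have a common spacing. ∎

### A.5 Proof of Lemma 4.2

Let $X(a,x)$ be the entry in row $a$ and column $x$ of a layered square. Suppose column $x$ is to move to column $\pi(x)$. Positions are computed modulo $q$.

First, sort and rotate column $x$ by $-\pi(x)$. The column is already sorted, so $X(a,x)$ moves to row $b=a-\pi(x)$.

Row $b$ now contains exactly one entry from each original row $a$, namely the one with $\pi(x)=a-b$. Because the square was layered, these entries are nondecreasing when listed by $a=0,\dots,q-1$. We may thus take the entry from row $a$ to have rank $a$.

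Second, sort and rotate row $b$ by $-b$. This sends $X(a,x)$ to column $a-b=\pi(x)$. Column $\pi(x)$ therefore holds exactly the entries of the original column $x$.

Finally, sort the columns. The total is $5+5+1$ stages. ∎

### A.6 A recurrence

**Lemma A.1.** *Let $b$ be a positive integer and $C\ge1$, both absolute constants. Suppose $f(d)$ is bounded by a function of $d$ alone and, for all $d$ above an absolute constant,*
$$f(d)\le C\,\frac dk\,f(bk)+d\,2^{C\sqrt{\log d}},\qquad k=\lceil d\,2^{-\sqrt{\log d}}\rceil.$$
*Then $f(d)\le B\,d\,2^{A\sqrt{\log d}}$ for absolute constants $A$ and $B$.*

*Proof.* Put $\sigma=\sqrt{\log d}$. For large $d$,
$$bk\le2b\,2^{\sigma^2-\sigma}\le2^{(\sigma-1/4)^2}<d.$$
Choose $A\ge C$ with $2^{A/4}\ge2Cb$, and choose $B\ge2$ to cover the small values of $d$. By induction,
$$f(d)\le CbB\,d\,2^{A(\sigma-1/4)}+d\,2^{C\sigma}\le B\,d\,2^{A\sigma}.\qquad∎$$

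### A.7 Proof of Lemma 4.3

We have $D(1)=1$. Let $1\le k\le d$.

First, any prescribed partition of $q^k$ wires into intervals can be sorted, interval by interval, in $D(k)$ steps. To see this, run an optimal digit network on the keys (interval number, value), ordered lexicographically. The interval number on each wire at each time is independent of the values. Each sorter can therefore be replaced by separate sorters on the wires with equal interval number, followed by a fixed permutation. The result is a digit network with the same sequence of directions.

Take the network of Theorem 2.1 with $N=q^d$ and $M=q^k$. It has at most $ad/k$ stages. We simulate one stage as follows.

1. Permute the wires so that the inputs of each sorter form an interval.
2. Sort the intervals that lie within one of the consecutive blocks of length $q^k$, treating all other wires as singletons.
3. At most one interval crosses each block boundary. Permute the wires so that each crossing interval lies in its own block.
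4. Sort these intervals.
5. Undo the two permutations.

By Theorem 2.2,
$$D(d)\le a\,\frac dk\,\big(2D(k)+6d\big).$$
Taking $k=1$ bounds $D(d)$ by a function of $d$ alone. For the value of $k$ in Lemma A.1 we have $d/k\le2^{\sqrt{\log d}}$, so that lemma applies with $b=1$. ∎

### A.8 Proof of Lemma 4.4

Apply a 2-presorter. Divide the list into $q^2$ sublists of length $q^{g-2}$, indexed by digits $g-1$ and $g-2$. The window meets at most two consecutive sublists, and consecutive sublists differ in digit $g-2$.

Fix a value of digit $g-2$. The corresponding $q$ sublists, in order, consist of some all-zero sublists, at most one other sublist, and some all-one sublists. Hence, for each $i<g-2$, all squares with row digit $g-1$ and column digit $i$ are layered. This remains true under any rearrangement within the sublists.

We can now apply a step of a digit network in direction $i$ to all sublists at once. Use Lemma 4.2 to make the groups consecutive on each line. Sort them in one stage of spacing $q^i$. Then use Lemma 4.2 again to send the values to their destinations. This takes 23 stages.

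The total is at most $R(g,2)+23D(g-2)$. Lemmas 3.3 and 4.3 give the stated bound. ∎

### A.9 Proof of Theorem 4.1

A round with the identity matching has spacing $H$. A flip has the form $\pi(x)=x\pm h$ for some $0<h<G$. A round with matching $\pi$ therefore consists of two stages, with positive spacings $H+h$ and $H-h$. This proves the bound $3E+1$. The rounds alternate between A and B, and there are at most $2E+1\le m-1$ of them.

**Motion of the blocks.** Give block $\ell$ the label $\ell$, and let paired blocks exchange labels in every round. Represent label $\ell$ by a point $z_\ell$ modulo $2m$. Initially,
$$z_\ell=\ell\quad(\ell\text{ even}),\qquad z_\ell=2m-1-\ell\quad(\ell\text{ odd}).$$
A point $z\in[0,2m)$ represents position $\min(z,2m-1-z)$.

Every round adds 1 to each point. Two distinct labels are paired in a round exactly when their points before that round sum to $-2$ modulo $2m$. In terms of the initial points, which are even, labels $\ell$ and $\ell'$ meet in round $t$ exactly when
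$$t\equiv-(z_\ell+z_{\ell'})/2\pmod m.$$

Thus any two labels meet once in the first $m$ rounds. Their order changes only when they meet, so the smaller label is in the lower position just before that meeting. Labels $\ell$ and $\ell+1$ meet in round 1 if $\ell$ is even, and in round $m$ if $\ell$ is odd.

**Contents of the blocks.** We maintain that labels below $c$ hold only ones and labels above $c+1$ hold only zeros. In every pair other than $(c,c+1)$, the lower block is then all ones or the upper block is all zeros. The sorters exchange the contents along the matching, so the contents follow their labels. Since a flip $\pi$ is an involution, a round with matching $\pi$ applies $\pi$ to both contents.

The pair $(c,c+1)$ can meet only in round 1, and this affects no other label. Regard the contents after round 1 as the inputs. An A-round involves every block, so each label subsequently undergoes exactly the stages of $\mathcal X$. ∎

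### A.10 Proof of Lemma 5.1

Note that $2\kappa+\mu+2=2k+5\mu+4$. If $j$ is smaller than this, sorting the whole list meets the bound (1). Otherwise Alg. 2 is defined, since $G\ge q^2Q$ and $Q\ge m$.

**Step 1.** Say that a row has type $\tau\in\{0,\dots,m-2\}$ if its blocks below $\tau$ are zero and its blocks above $\tau+1$ are one. After step 1, every row is $G$-sorted and so has a type. Choose one type for each row, and arrange the chosen numbers as
$$\tau_0\ge\tau_1\ge\dots\ge\tau_{Q-1}.$$

**Step 2.** A column in block $b$ has at least $|\{i:\tau_i>b\}|$ zeros and at least $|\{i:\tau_i+1<b\}|$ ones. These index sets are an initial and a final interval of $\{0,\dots,Q-1\}$, respectively. Hence row $i$ has type $\tau_i$ after the columns are sorted.

**Step 3.** Block $i$ of chain $\ell$ starts at wire
$$(\ell m+m-1)G+i(m-1)G.$$
The chains are disjoint and all have $H=(m-1)G$, so they can be processed simultaneously.

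If $\tau_\ell=\tau_{\ell+m-1}=\tau$, then chain $\ell$ is reversed, with $c=m-2-\tau$. By Theorem 4.1 and Lemma 4.4, each of its blocks ends as $q^2$ sorted sublists.

The sequence $\tau_i$ changes value at most $m-2$ times, and each change affects at most $m-1$ chains. Also, exactly $m(m-1)$ blocks belong to no chain. Apart from at most
$$m(m-1)(m-2)+m(m-1)\le m^3$$
exceptional blocks, every block therefore consists of $q^2$ sorted sublists.

**Step 4.** Each sublist occupies $Q$ of the new rows, so there are $q^2mQ^2$ new rows in all. A sorted sublist contributes at most one mixed row. An exceptional block contributes at most $q^2Q$. The fraction of mixed rows is at most
$$\frac{q^2mQ+m^3q^2Q}{q^2mQ^2}=\frac{1+m^2}{Q}\le q^{-k}.$$
By Lemma 3.1, the output is $q^{j-k}$-sorted.

The four steps take at most $R(d,\mu)$, $T(\kappa)$, $3E+1$ and $T(2\kappa+\mu+2)$ stages, respectively. This proves (1). ∎

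### A.11 Proof of Theorem 5.1

Let $k=\lceil d\,2^{-\sqrt{\log d}}\rceil$. For large $d$ we have $5\mu+4\le k\le d$. Lemmas 3.2 and 5.1 then give
$$T(d)\le\frac{6d}{k}\big(2T(3k)+R(d,\mu)+3E+1\big).$$
Here $R(d,\mu)=O(d\log^3d)$ by Lemma 3.3, and $d/k\le2^{\sqrt{\log d}}$. Therefore
$$T(d)\le12\,\frac dk\,T(3k)+d\,2^{O(\sqrt{\log d})}.$$
We showed in A.3 that $T(d)=O(d^3)$, so Lemma A.1 applies with $b=3$.

Finally, $n\le q^{14}$ implies $L_n(n^p)\le T(14p)$. For $p\ge2$, constant factors can be absorbed into $2^{c\sqrt{\log p}}$. For $p=1$, one sorter suffices. ∎

### A.12 Proof of Lemma 5.2

Let $\ell=|I|$, $K_1=u^2+2$ and $K_2=2K_1+4$, so that $K=uK_2$. The sets $P_J(z)$ are symmetric and satisfy $P_J(z)+P_J(z')=P_J(z+z')$.

**Two counting bounds.** For $z\ge1$ and $z'\ge0$,
$$|P_J(z+z')|\le(1+z'/z)^{|J|}\,|P_J(z)|.\tag{3}$$
Indeed, for a finite set $X\subset\mathbb Z$,
$$|X+\{0,h,\dots,(v-1)h\}|=\sum_{x\in X}\min(v,\gamma_x),$$
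where $\gamma_x$ is the least $j\ge1$ with $x+jh\in X$, or $\infty$ if there is none. This cardinality divided by $v$ is nonincreasing in $v$. Lengthening the progressions that define $P_J(z)$ one at a time gives (3).

Next, for any division of $I$ into an initial part $I'$ and a final part $I''$,
$$|P_{I'}(K_2)\cap P_{I''}(K_2)|\le e^{\ell/u}\,2^{w(I)}.\tag{4}$$
We use a standard injection for sumsets. Write each $v\in P_I(K)$ as $v'+v''$ with $v'\in P_{I'}(K)$ and $v''\in P_{I''}(K)$. For $y$ in the intersection, the map
$$(y,v)\mapsto(v'+y,\ v''-y)$$
is injective and takes values in $P_{I'}(K+K_2)\times P_{I''}(K+K_2)$. By (3), the intersection has size at most $(1+1/u)^\ell\,2^{s(I')+s(I'')-s(I)}$. This proves (4).

**Separating the free wires.** Let $A$ be the given free set. Divide $I$ into $u$ consecutive segments $J_1,\dots,J_u$, possibly empty, each of length at most $\lceil\ell/u\rceil$. Put $I_i=J_1\cup\dots\cup J_i$ and $I_0=\emptyset$.

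For each $i=1,\dots,u$, choose an independent uniformly random ordering of the finite set $A+P_I(K_1+2)$. The *$i$-center* of $x\in A$ is the first element of $x+P_{I_i}(K_1)$ in the $i$-th ordering.

Call $x$ *safe* if, for every $i$, the first element of $x+P_{I_i}(K_1+2)$ lies in $x+P_{I_i}(K_1-2)$. In that case, every $y\in A$ with $x-y\in P_{I_i}(2)$ has the same $i$-center as $x$. By (3), $x$ is safe with probability at least
$$(1+4/u^2)^{-u\ell}\ge e^{-4\ell/u}.$$
Fix orderings for which the set $A'$ of safe wires has size at least $Me^{-4\ell/u}$. Fix the wires of $A\setminus A'$ to zero.

Let $\Gamma_i$ be the graph on $A'$ that joins distinct $x,y$ when $x-y\in P_{I_i}(2)$. The graph $\Gamma_0$ has no edges, and $\Gamma_i\subseteq\Gamma_{i+1}$. For $i\ge1$, the members of a component of $\Gamma_i$ have a common $i$-center. Their differences therefore lie in $P_{I_i}(2K_1)$.

**Following the keys.** Place on each wire $x\in A'$ the key $(\chi(x),x)$, where the integer color $\chi(x)$ will be chosen below. Compare keys lexicographically, and refer to this key as $x$. Replace the fixed zeros by $-\infty$ and the fixed ones by $+\infty$. Run the stages of $I$.

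The positions of $-\infty$ and $+\infty$ at each time do not depend on the colors. If keys $x$ and $y$ enter a common sorter during $I_i$, then $x-y\in P_{I_i}(2)$. Thus different components of $\Gamma_i$ do not meet during $I_i$. By induction on the stages, the position $x^{(i)}$ of key $x$ after $I_i$ depends only on the order of the keys in its component of $\Gamma_i$.

For $0\le i<u$, call $y$ an *$i$-rival* of $x$ if:

- they lie in different components of $\Gamma_i$ but the same component of $\Gamma_{i+1}$; and
- $x^{(i)}-y^{(i)}\in P_{I\setminus I_i}(2)$.

If two keys meet during $I$, they are $i$-rivals for the last $i$ at which their components differ. Indeed, they are adjacent in $\Gamma_u$, so $i<u$, and their meeting occurs after $I_i$.

We bound the number of $i$-rivals of $x$. For any such $y$,
$$x^{(i)}-y^{(i)}\in P_{I_{i+1}}(2K_1+2).$$
Write this difference as $b+b'$, with $b\in P_{J_{i+1}}(2)$ and $b'\in P_{I\setminus I_{i+1}}(2)$. Then also $b'\in P_{I_{i+1}}(K_2)$. Different keys occupy different positions, so by (4) the number of $i$-rivals is at most
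$$V=(4n+1)^{\lceil\ell/u\rceil}\,e^{\ell/u}\,2^{w(I)}.$$

**Choosing the colors.** Let $Y=\lceil2uV\rceil$. For each level $i=0,\dots,u-1$ and each component of $\Gamma_i$, choose an independent uniform number in $\{1,\dots,Y\}$. Let $\chi(x)$ be the sum of the $u$ numbers assigned to the components containing $x$. There are at most $uY$ colors.

The numbers at levels below $i$ determine the order within each component of $\Gamma_i$. They therefore determine the $i$-rivals. Condition on these numbers. Two $i$-rivals receive independent numbers at level $i$ and equal numbers at every higher level. Their colors agree with probability at most $1/Y$.

Hence a given key meets another key of its color with probability at most $uV/Y\le1/2$. For some coloring, at least half of the keys have no such meeting. Among these keys, some set $X$ has a common color $\chi_0$ and size
$$|X|\ge\frac{|A'|}{2uY}\ge\frac{Me^{-4\ell/u}}{6u^2V}.\tag{5}$$

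**Obtaining a free set.** Assign arbitrary bits to the keys in $X$. Assign 1 to $+\infty$ and to all keys of color greater than $\chi_0$. Assign 0 to everything else. The resulting binary list occurs before $I$, because $A$ is free.

In each sorter, the bits are a nondecreasing function of the keys present. This holds because a key of $X$ is the only key of color $\chi_0$ in any sorter it enters. The bits therefore follow the keys through every stage, and the final positions of $X$ form a free set.

Taking logarithms in (5), and using $\log(4n+1)\le\beta$ and $\log u\le\beta$, completes the proof. ∎

### A.13 Proof of Lemma 5.3

Start with the interval of all stages. Whenever an interval $I$ has $w(I)>\beta|I|/u$, split it at a division attaining $w(I)$. Both parts are nonempty, since $w(I)>0$. This produces a binary tree whose leaves satisfy the width condition. It remains to count the leaves.

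For any node $I$, the sum of $w(J)$ over the internal nodes $J$ of its subtree telescopes to
$$\sum_{J\text{ a leaf of the subtree}}s(J)-s(I)\le\beta|I|.$$
The sum of $|J|$ over these internal nodes is therefore at most $u|I|$.

A stage that belongs to a node $2u$ levels below $I$ is counted at least $2u$ times in this sum. The nodes $2u$ levels below $I$ thus have total length at most $|I|/2$.

Put $j=\lceil\log u\rceil$. By iteration, the nodes at depth $2uj$ have total length at most $L/2^j\le L/u$. So there are at most $L/u$ leaves at depth $2uj$ or more. There are at most $2^{2uj}\le L/u$ other leaves. ∎

### A.14 Proof of Theorem 5.2

Consider a spaced sorting network with $n^p$ wires and $L$ stages. Every output depends on all inputs, so $L\ge p$. Let
$$u=\left\lfloor\frac{\log p}{8\log\log p}\right\rfloor.$$
For large $p$ we have $u\ge2$ and $2^{2u\lceil\log u\rceil}\le\sqrt p\le L/u$.

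Apply Lemma 5.2 successively to the intervals given by Lemma 5.3. The free set starts with $n^p$ wires and ends with at most one. Hence
$$p\log n\le\sum_I\Big(w(I)+O\big(\beta(|I|/u+1)\big)\Big)=O(\beta L/u).$$
Since $\beta=O(\log n+\log\log p)$, we obtain
$$L=\Omega\!\left(\frac{p\log p}{\log\log p}\cdot\frac{\log n}{\log n+\log\log p}\right),$$
which is the stated bound. ∎
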